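# Optimal Spot-Checking Without Knowing Grading Costs: A Tight Guarantee for Peer Grading Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— In peer grading, an instructor can motivate diligent work by spot-checking (SC) some of the assignments. Wang, An, and Jiang formulated the Optimal SC (OptSC) problem of dividing a checking budget among the assignments. Their algorithm needs every peer's grading cost, and its guarantee for scarce budgets is below $\frac12(1-1/e)$ of the optimal total accuracy OPT. This article doubles the factor and removes the need to know the costs. We give a truthful polynomial-time mechanism that uses no prior and no side payments, always respects the budget, and has expected accuracy at least $(1-1/e)\mathrm{OPT}-O(l^{3/2})$, where $l$ is the grading load. Both terms are optimal. No truthful mechanism has a larger factor, and every truthful mechanism with this factor loses $\Omega(l^{3/2})$ when peers' costs and valuations of the rewards are private. Given cost estimates, an extension achieves ratio $1-\epsilon$ when they are correct, and a ratio tending to at least $1-1/e$ for large budgets however wrong they are.**

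***Index Terms*— Approximation, budget-feasible mechanisms, crowdsourcing, peer grading systems (PGSs).**

## I. Introduction

Peer grading lets a large course return feedback that its staff could not produce alone. The grades are informative only when students make an effort, and effort is costly. SC addresses this difficulty: the instructor regrades some assignments and rewards the peers who graded them diligently [2], [3].

Wang, An, and Jiang [1] asked how a budget of $K$ checks should be divided when peers differ in reliability and cost. Their main guarantee [1, Th. 4] concerns budgets too small to make all peers diligent. It states that their algorithm PASC has approximation ratio at least

$$\frac{K}{2(K+n^{\mathbb 1}+1)}\Big(1-\frac1e\Big), \tag{1}$$

where $n^{\mathbb 1}$ counts the assignments that the optimum checks with certainty. PASC takes the true costs as input, and the lack of a guarantee without such knowledge is the first limitation listed in [1].

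With known costs, (1) can be raised to $1-\epsilon$ by classical knapsack techniques (Section II-B). The real obstacle is that a cost is known only to the peer who bears it, and he may overstate it in order to be checked, and rewarded, more often. This article makes three contributions.

1) We design a truthful polynomial-time mechanism that has no prior information about costs and satisfies, on every instance,
$$\mathbb E[\text{total accuracy}]\ \ge\ \Big(1-\frac1e\Big)\mathrm{OPT}-\Lambda-1,\qquad \Lambda=\min\Big\{\frac{l^2}{e}+1,\ 6l^{3/2}\Big\} \tag{2}$$
(Theorems 3 and 4). Here OPT is the optimum of an instructor who knows all costs. The additive loss does not depend on the class size or the budget. For $l\le16$ and $K\ge2000$, as in [1, Table II], the ratio exceeds $0.58$, whereas (1) is below $0.32$.
2) We prove that the factor $1-1/e$ and the exponent $3/2$ are both optimal (Theorems 1 and 2).
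3) We extend the mechanism to use cost estimates (Theorem 5). The extension has ratio $1-\epsilon$ when the estimates are correct, which is the setting of [1], and ratio at least $1-1/e-6l/\sqrt K$ in all cases.

Section II reviews earlier work, and Section III gives the model. Section IV establishes the limits of truthful mechanisms and prepares two tools. Section V presents the mechanism. Section VI treats estimated costs and unknown reliabilities, and Section VII concludes.

## II. Related Work

### A. Spot-Checking

Trusted evaluations were used to enforce truthful reporting by Jurca and Faltings [2] and by Gao *et al.* [3]. Zarkoob *et al.* [4] lowered the checking workload by letting checks depend on the reported grades. These studies ask how to make all peers work. OptSC [1] asks which peers to motivate when the budget is scarce. For unknown costs, [1] gives a worst-case reduction for known intervals and an exploration heuristic without a guarantee.

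### B. Knapsack Approximation

With known costs, OptSC is a separable nonconvex knapsack problem. Approximation schemes for such problems and for multiple-choice knapsack are well established [5], [6], and faster ones continue to appear [7]. We use a basic scheme in Section VI and claim no novelty for it.

### C. Mechanism Design

*1) Budget-Feasible Procurement:* Singer [8] introduced procurement from sellers with private costs under a budget. The work closest to ours is that of Anari, Goel, and Nikzad [9]. They proved that $1-1/e$ is the optimal ratio for additive values in large markets where each seller has one item and receives his own payment. We borrow two of their ideas: a logarithmic allocation rule, which appears below as the distribution of a random rate, and the calibration of a seller's rate without his report. Theorem 1 adapts their impossibility result. Sellers with several units or items are studied in [10] and [11], again with individual payments.

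*2) Cost Sharing and Predictions:* Our clock rule selects a largest fixed point, as in proportional-share mechanisms [8] and Moulin–Shenker cost sharing [12]. Testing a prediction against the other agents' reports is an idea from auctions with predictions [13].

In summary, OptSC differs from procurement because it has no individual payments. One checking probability is the price for all $l$ graders of an assignment, it cannot be withheld from any of them, and each peer shares in $l$ such prices. The new steps are the clock for a shared price, the bound on the total influence of grader groups (Lemma 6), and the matching lower bound (Theorem 2).

## III. Model

We use the model of [1]. A PGS $G=(I,J,E)$ has $n$ peers and $n$ assignments. Assignment $j$ is graded by a set $I(j)$ of $l$ peers, and each peer grades $l$ assignments other than his own. Let $N(j)$ be the set of assignments that have a grader in $I(j)$, so $|N(j)|\le l^2$. We write $u^+=\max\{u,0\}$. Table I lists the main notation.

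TABLE I: NOTATION

| Notation | Description |
|---|---|
| $\alpha,\ \mu,\ v_0$ | $1-1/e,\ \ 1-2/e,\ \ 1-e^{-1/2}$ |
| $\theta_{ij}$ | threshold of peer $i$ on assignment $j$ |
| $f_j(x)$ | accuracy of $j$ at checking probability $x$ |
| $\xi_j(t),\ V_j(t)$ | clock price and accuracy of $j$ at rate $t$ |
| $C_j(\tau),\ A_j(\tau)$ | their expectations at scale $\tau$ |

*Peers:* Peer $i$ has reliability $p_i\in(1/2,1]$ when diligent. Grading $j$ diligently costs him $c_{ij}\in[0,1]$ and, if $j$ is checked, earns a reward worth $r_{ij}\in(0,1]$ to him. His threshold is $\theta_{ij}=\min\{1,c_{ij}/r_{ij}\}$. At checking probability $x$, his utility from $j$ is $r_{ij}(x-\theta_{ij})^+$, and the diligent graders are
$$S_j(x)=\{i\in I(j):\theta_{ij}\le x\}.$$
Truncating thresholds at 1 is harmless, since peer grades are not used when $x=1$.

*Instructor's Objective:* The accuracy measure of [1] is
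$$f_j(x)=x+(1-x)\,v(S_j(x)),\qquad v(S)=1-e^{-\frac12\sum_{i\in S}(2p_i-1)^2}.$$
The function $v$ is monotone and submodular, and a single peer of reliability 1 has value $v_0$. We set $f_j(x)=1$ for $x>1$. Each $f_j$ is then nondecreasing and right-continuous on $[0,\infty)$.

A policy $\mathbf x\in[0,1]^n$ is feasible if $\sum_jx_j\le K$, where $1\le K\le n$. Its total accuracy is $\Phi_n(\mathbf x)=\sum_jf_j(x_j)$, and OPT is the maximum over feasible policies. Since $f_j(x)\ge x$ on $[0,1]$, we have $\mathrm{OPT}\ge K$.

*Mechanisms:* The instructor knows $G$ and the reliabilities. The type $(c_{ij},r_{ij})_j$ of peer $i$ is private. A mechanism maps reported types to a random feasible policy, which is announced before grading starts. It is *truthful* if reporting the true type maximizes each peer's expected utility $\sum_jr_{ij}\mathbb E(x_j-\theta_{ij})^+$, whatever the others report. Our mechanisms use only the reported thresholds.

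## IV. Problem Analysis

### A. Limits of Truthful Mechanisms

Both lower bounds use an equal-revenue distribution of costs. Let $q$ be uniform on $(0,1]$, and let $z(q)=(1-1/(eq))^+$. Then $0\le z\le\alpha$ and $\mathbb Ez=\mu$.

Consider a peer with threshold $bz(q)$, where $0<b\le1$, who faces a random checking probability $X_{q'}$ if he reports $q'$. Define
$$U(q,q')=\mathbb E(X_{q'}-bz(q))^+,\qquad \bar U(q)=\sup_{q'}U(q,q'),$$
$$a(q)=\mathbb P(X_q\ge bz(q)),\qquad P(q)=U(q,q)+bz(q)a(q).$$
Thus $a(q)$ is his probability of being diligent, and $P(q)\le\mathbb EX_q$.

*Lemma 1:* (i) If $\mathbb E\bar U(q)\le\mathbb EU(q,q)+\nu$, then for every $\lambda\in(1/e,1)$,
$$\mathbb Ea\le\frac1{e\lambda}+\frac1b\Big(\mathbb EP+\frac{\nu}{1-\lambda}\Big).$$
(ii) Among $N$ independent copies of $z$, the largest number whose sum is at most $\mu N$ has expectation at least $N-\sqrt N-1$.

*Proof:* (i) Type $\lambda q$ can imitate type $q$, so
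$$\bar U(\lambda q)\ge U(q,q)+b\,(z(q)-z(\lambda q))\,a(q).$$
The difference $z(q)-z(\lambda q)$ is nonnegative, and it equals $(1/\lambda-1)(1-z(q))$ for $q\ge1/(e\lambda)$. Integrating and using $\int_0^1\bar U(\lambda q)\,dq\le\mathbb E\bar U/\lambda$ gives
$$\mathbb EU(q,q)+\frac\nu{1-\lambda}\ge b\int_{1/(e\lambda)}^1(1-z(q))\,a(q)\,dq.$$
After adding $b\,\mathbb E[za]$ to both sides, the right side is at least $b(\mathbb Ea-1/(e\lambda))$.

(ii) Let $Z$ be the sum of all copies. The $k$ smallest sum to at most $kZ/N$, so we can take
$$k=\lfloor N\min\{1,\mu N/Z\}\rfloor\ge N-(Z-\mu N)^+/\mu-1.$$
Finally, $\mathbb E(Z-\mu N)^+\le\frac12\sqrt{\operatorname{Var}Z}\le\alpha\sqrt N/4\le\mu\sqrt N$. □

*Theorem 1:* Fix $l$, $K$, and $\gamma>1-1/e$. No truthful mechanism guarantees $\mathbb E\Phi_n\ge\gamma\,\mathrm{OPT}-o(n)$, even if all rewards are known to be 1.

*Proof:* Let $n$ be large. Peer $i$ has reliability 1 and grades assignments $i+1,\dots,i+l$ modulo $n$. His cost on $i+1$ is $bz(q_i)$, where $b=K/(\mu n)$ and the $q_i$ are independent. His other costs are 1.

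After averaging over the other peers' types, Lemma 1(i) applies to each peer with $\nu=0$ and $\lambda\to1$. Since $\sum_i\mathbb EP_i\le K$,
$$\mathbb E\Phi_n\le K+v_0\sum_i\mathbb Ea_i\le K+v_0(n/e+K/b)=K+\alpha v_0n.$$
By Lemma 1(ii), $\mathbb E\,\mathrm{OPT}\ge v_0(n-\sqrt n-1)$. Let $n\to\infty$. □

*Theorem 2:* If a truthful mechanism guarantees $\mathbb E\Phi_n\ge(1-1/e)\mathrm{OPT}-g(l)$ on all PGSs of load $l$, then $g(l)=\Omega(l^{3/2})$.

The proof is in Appendix A. Neither theorem restricts the running time.

### B. Two Useful Rules

*1) Clock Rule:* For a rate $t\ge0$, define
$$\xi_j(t)=\max\{x\ge0:\ x\le tf_j(x)\},\qquad V_j(t)=f_j(\xi_j(t)). \tag{3}$$
One may picture a price that descends until it is at most $t$ times the accuracy it buys. The set in (3) contains 0, is bounded by $t$, and is closed, so the maximum exists. Both $\xi_j$ and $V_j$ are nondecreasing. The point $tV_j(t)\ge\xi_j(t)$ also belongs to the set, so
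$$\xi_j(t)=tV_j(t)\le t. \tag{4}$$

*Lemma 2:* Suppose that each $x_j$ is distributed as a mixture of constants and of values $\min\{1,\xi_j(t)\}$ computed from the reports. If the constants, the rates, and the mixing weights for $j$ do not depend on the reports of $I(j)$, then the mechanism is truthful.

*Proof:* Utilities are additive over assignments, so it suffices to fix $j$, a peer $i\in I(j)$, a rate $t$, and the other reports. Let $f,\xi$ correspond to the true report of $i$, and $\hat f,\hat\xi$ to a false one.

If $\hat\xi\le\theta_{ij}$, the false report earns nothing on $j$. Otherwise $i$ counts as diligent at price $\hat\xi$ under the true report, so $\hat\xi\le t\hat f(\hat\xi)\le tf(\hat\xi)$. Hence $\hat\xi\le\xi$, and the false report gains nothing. □

*2) Opposite-Order Rule:* Lemma 2 involves only the marginal distributions of the $x_j$. We may therefore correlate them to meet the budget, using a standard balancing device (see, e.g., [14]).

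*Lemma 3:* Finitely supported random variables $X_1,\dots,X_n\in[0,w]$ can be coupled so that $\sum_jX_j\le\sum_j\mathbb EX_j+w$ always holds.

*Proof:* We maintain that the values of the partial sum lie in an interval of length $w$. Couple the next variable with the partial sum in opposite order, matching high quantiles of one to low quantiles of the other. Between any two outcomes, the two summands change in opposite directions, each by at most $w$. Their sum therefore changes by at most $w$. At the end, the smallest value of the sum is at most its mean. □

Each step increases the number of outcomes by at most the support size of the new variable, so the coupling takes polynomial time.

## V. Efficient Truthful Mechanism

We run every clock at a random rate, whose scale is set so that the budget is nearly used up. For truthfulness, the scale of assignment $j$ must be computed without all of its graders. The main difficulty is to show that these $n$ different scales together overspend very little.

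### A. Randomizing the Rate

Let $\beta=1-e^{-u}$ with $u$ uniform on $[0,1]$. Then $\beta$ has density $1/(1-\beta)\le e$ on $[0,\alpha]$ and mean $1/e$. For a scale $\tau>0$, put
$$C_j(\tau)=\mathbb E\,\xi_j(\tau\beta),\qquad A_j(\tau)=\mathbb E\,V_j(\tau\beta),\qquad C=\sum_jC_j.$$
By (4), $C_j(\tau)\le\tau/e$.

*Lemma 4:* For every $y\in[0,1]$, we have $A_j(\tau)-C_j(\tau)/\tau\ge\alpha f_j(y)-y/\tau$.

*Proof:* By (4), the left side equals
$$\mathbb E[(1-\beta)V_j(\tau\beta)]=\int_0^\alpha V_j(\tau s)\,ds\ge0.$$
So we may assume $f_j(y)>0$. If $s\ge y/(\tau f_j(y))$, then $\xi_j(\tau s)\ge y$, and hence $V_j(\tau s)\ge f_j(y)$. The integral is thus at least $f_j(y)\big(\alpha-y/(\tau f_j(y))\big)$. □

*Lemma 5:* For $\tau'\ge\tau$,
$$(\tau'-\tau)\,V_j(\alpha\tau)/e\ \le\ C_j(\tau')-C_j(\tau)\ \le\ e\alpha^2(\tau'-\tau).$$

*Proof:* We have $C_j(\tau)=\int_0^{\alpha\tau}\frac{tV_j(t)}{\tau-t}\,dt$. For $w\in[0,1]$, let $s(w)=\inf\{t:V_j(t)>w\}$, which may be infinite. Then $C_j(\tau)=\int_0^1F_{s(w)}(\tau)\,dw$, where
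$$F_s(\tau)=\int_s^{\alpha\tau}\frac t{\tau-t}\,dt\quad\text{if }s\le\alpha\tau,$$
and $F_s(\tau)=0$ otherwise. Each $F_s$ is continuous, and for $\tau>s/\alpha$,
$$F_s'(\tau)=e\alpha^2-\int_{s/\tau}^\alpha\frac{u}{(1-u)^2}\,du.$$
The integral lies in $[0,e-2]$, and $e\alpha^2=e-2+1/e$. Thus $1/e\le F_s'\le e\alpha^2$ on this range, which gives the upper bound. The lower bound follows because $s(w)\le\alpha\tau$ for all $w<V_j(\alpha\tau)$. □

A superscript $-j$ will mean that the peers in $I(j)$ are deleted from the whole system. Thus $f_k^{-j}$ uses $S_k(x)\setminus I(j)$, and $\xi_k^{-j}$, $C_k^{-j}$, and $C^{-j}$ are defined from it. Lemma 5 also applies after deletion. Moreover, $C_k^{-j}\le C_k$, with equality for $k\notin N(j)$.

One deletion may affect $l^2$ assignments, and losing one grader can make a clock fall past all the others. Nevertheless, the total effect of all deletions is only linear in $l$.

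*Lemma 6:* For every assignment $k$,
$$\sum_j\big(C_k(\tau)-C_k^{-j}(\tau)\big)\le e\alpha^2\,l\,\tau\,V_k(\alpha\tau).$$

*Proof:* For $y>0$, let $u_j(y)=1-f_k^{-j}(y)/f_k(y)$. We first show that
$$\sum_ju_j(y)\le l. \tag{5}$$
All terms vanish if $y\ge1$. Otherwise, order $S=S_k(y)$ arbitrarily, and let $m_i$ be the marginal value of $i$ over its predecessors. Submodularity gives
$$v(S)-v(S\setminus I(j))\le\sum_{i\in S\cap I(j)}m_i.$$
Each peer belongs to $l$ of the sets $I(j)$. Hence $\sum_j(f_k(y)-f_k^{-j}(y))\le l(1-y)v(S)\le lf_k(y)$, which is (5).

Now fix a level $w>0$. Let $y$ minimize $y/f_k(y)$ over $[w,\infty)$, and let $T$ be the minimum. It exists because the function is lower semicontinuous and at least $y$. By (3), $\xi_k(t)\ge w$ exactly when $t\ge T$. Also, $\xi_k^{-j}(t)\ge w$ whenever $t(1-u_j(y))\ge T$. Therefore,
$$\xi_k^{-j}(\tau\beta)<w\le\xi_k(\tau\beta)\quad\Longrightarrow\quad \frac T\tau\le\beta<\frac T\tau+\alpha u_j(y).$$
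The event on the left thus has probability at most $e\alpha u_j(y)$. By (5), these probabilities sum over $j$ to at most $e\alpha l$. They are all zero when $w>\xi_k(\alpha\tau)=\alpha\tau V_k(\alpha\tau)$. Integrating over $w$ proves the lemma. □

### B. The Mechanism

Algorithm 1 has two stages. The first computes a list of candidate probabilities for each assignment. The second arranges these lists into feasible policies.

**Algorithm 1** Clock-Based SC Mechanism (CSC)

**Input:** The PGS $G$, the reliabilities, the budget $K$, and the reported thresholds.
**Output:** An SC policy.

1. Set $\Lambda$ as in (2), $M=2n$, and $\beta_h=1-e^{-h/M}$ for $h=0,\dots,M-1$.
2. For each $j$, let $\tau_j$ solve $C^{-j}(\tau_j)+\Lambda\tau_j=K$. By bisection on this equation, find $\sigma_j\in[(1-\frac1{2M})\tau_j,\ \tau_j]$.
3. Form the $n\times M$ array whose row $j$ has entries $\min\{1,\xi_j(\sigma_j\beta_h)\}$.
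4. For $j=2,\dots,n$, permute row $j$ so that it is ordered oppositely to the column sums of the preceding rows.
5. Return a uniformly random column.

The left side of the equation in Line 2 is continuous and strictly increasing. It has a unique root, which lies in $[K/(n+\Lambda),K/\Lambda]$. For the analysis, define $\tau_0$ by
$$C(\tau_0)+\Lambda\tau_0=K. \tag{6}$$
Since $C^{-j}\le C$, we have $\tau_j\ge\tau_0$ for every $j$.

### C. Mechanism Property Analysis

*Theorem 3:* CSC is truthful, and every policy it can return is feasible.

*Proof:* The number $\sigma_j$ does not depend on the reports of $I(j)$, and $x_j$ is a uniformly random entry of row $j$. Lemma 2 gives truthfulness.

Let $\bar\tau=\max_j\tau_j$. All entries lie in $[0,\alpha\bar\tau]$. The mean of row $j$ is at most $C_j(\tau_j)$, because $\sigma_j\beta_h\le\tau_j(1-e^{-u})$ for $u\in[h/M,(h+1)/M]$. Line 4 is the coupling of Lemma 3, so it remains to prove
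$$\sum_jC_j(\tau_j)+\alpha\bar\tau\le K. \tag{7}$$

*Case 1 ($\Lambda=l^2/e+1$):* Choose $j$ with $\tau_j=\bar\tau$. Deleting $I(j)$ changes at most $l^2$ terms of $C(\bar\tau)$, each by at most $\bar\tau/e$. The left side of (7) is therefore at most
$$C(\bar\tau)+\bar\tau\le C^{-j}(\bar\tau)+\Lambda\bar\tau=K.$$

*Case 2 ($\Lambda=6l^{3/2}$):* Put $H=\sum_kV_k(\alpha\tau_0)$ and $D=\Lambda+(H-l^2)^+/e$. The equations for $\tau_0$ and $\tau_j$ give
$$C(\tau_0)-C^{-j}(\tau_0)=C^{-j}(\tau_j)-C^{-j}(\tau_0)+\Lambda(\tau_j-\tau_0)\ge D(\tau_j-\tau_0).$$
The inequality uses the lower bound of Lemma 5 for $k\notin N(j)$ and monotonicity for $k\in N(j)$.

Since $e\sqrt l\,\Lambda\ge l^2$, we have $H\le l^2+(H-l^2)^+\le e\sqrt l\,D$. Summing the last display over $j$ and applying Lemma 6 yields
$$\Delta:=\sum_j(\tau_j-\tau_0)\le\frac{e\alpha^2l\,\tau_0H}{D}\le e^2\alpha^2l^{3/2}\tau_0.$$
By the upper bound of Lemma 5 and $\bar\tau\le\tau_0+\Delta$, the left side of (7) is at most
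$$C(\tau_0)+\alpha\tau_0+(e\alpha^2+\alpha)\Delta\le C(\tau_0)+\big(\alpha+(e-1)^3l^{3/2}\big)\tau_0.$$
Here we used $e\alpha^2+\alpha=e\alpha=e-1$. As $\alpha+(e-1)^3<6$, this is at most $K$ by (6). □

*Approximation Ratio Analysis:* We can now prove the main guarantee.

*Theorem 4:* On every instance, CSC satisfies
$$\mathbb E\Phi_n\ge(1-1/e)\,\mathrm{OPT}-\Lambda-1.$$
In particular, its approximation ratio is at least $1-1/e-(\Lambda+1)/K$.

*Proof:* Apply Lemma 4 at scale $\tau_0$ to the coordinates of an optimal policy. By monotonicity and (6),
$$\sum_jA_j(\tau_j)\ge\sum_jA_j(\tau_0)\ge\alpha\,\mathrm{OPT}-\frac{K-C(\tau_0)}{\tau_0}=\alpha\,\mathrm{OPT}-\Lambda.$$
For $h\ge1$, we have $\beta_h-\beta_{h-1}\ge1/(eM)\ge\beta_h/(2M)$, so $\sigma_j\beta_h\ge\tau_j\beta_{h-1}$. Hence
$$\mathbb Ef_j(x_j)=\frac1M\sum_hV_j(\sigma_j\beta_h)\ge\int_0^{1-2/M}V_j\big(\tau_j(1-e^{-u})\big)\,du\ge A_j(\tau_j)-\frac2M.$$
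The total rounding loss is at most $2n/M=1$. The ratio follows from $\mathrm{OPT}\ge K$. □

This ratio exceeds (1) whenever $K\ge2(\Lambda+1)/\alpha$. For $l=4$, a budget of 25 suffices.

*Complexity Analysis:* We count arithmetic operations, exponentials, and logarithms at unit cost.

*Proposition 1:* CSC runs in $O(n|E|\log n)$ time.

*Proof:* Sort the graders of each assignment by threshold once. Let $\theta_{(m)}$ be the $m$th threshold and $w_m$ the value of the first $m$ graders, with $\theta_{(0)}=w_0=0$. For $t\ge1$, the clock price is $t$. For $t<1$, by (3) and (4), it is $tw_m/(1-t+tw_m)$ for the largest $m$ at which this number is at least $\theta_{(m)}$.

Each clock thus has $O(l)$ linear-fractional pieces, and the integral defining $C_k^{-j}(\tau)$ is elementary on each piece. One evaluation of $C^{-j}$ takes $O(|E|)$ time, and each of the $n$ bisections needs $O(\log n)$ evaluations. Lines 3 and 4 take $O(n|E|+n^2\log n)$ time. □

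*Remark 1:* Only Case 2 uses submodularity. With $\Lambda=l^2/e+1$, Theorems 3 and 4 hold for every monotone $v$ with values in $[0,1]$, including the exact accuracy of Bayes-optimal aggregation.

*Remark 2:* Truthfulness is weak, since understating a threshold may leave a peer's utility unchanged. It becomes strict if reports are treated as pledges. Withhold the reward when $x_j$ is below the reported threshold, and impose any positive fine for detected shirking when $x_j$ is above it. This leaves truthful utilities unchanged and helps no false report. With probability $\epsilon$, ignore the reports and check one random assignment with a uniformly random probability. Every false threshold then loses strictly, and the guarantee falls by at most a factor $1-\epsilon$.

## VI. Estimated Costs and Unknown Reliabilities

### A. Estimated Costs

Suppose that the instructor has estimates of the thresholds, and let $0<\epsilon\le1/e$. A policy $\mathbf y$ that is $(1-\epsilon)$-optimal for the estimates can be found by standard rounding [5]. For each $j$ and each integer $0\le k\le n/(\epsilon K)$, compute the least $x$ with $f_j(x)\ge k\epsilon K/n$. Then maximize the sum of the chosen integers within the budget by dynamic programming. The loss is at most $\epsilon K$, which is at most an $\epsilon$ fraction of the optimum.

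In the next theorem, $\Phi_n$ and OPT refer to the true thresholds.

*Theorem 5:* Let $\delta=l/\sqrt K$. There is a truthful polynomial-time mechanism with the following properties.

1) If the estimates are correct, it returns $\mathbf y$ and has ratio at least $1-\epsilon$.
2) On every instance, $\mathbb E\Phi_n\ge\max\{\Phi_n(\mathbf y),\ (1-1/e)\mathrm{OPT}\}-6\delta\,\mathrm{OPT}$.

The proof is in Appendix B. For small $\epsilon$, Property 1 also exceeds the ratio $K/(K+n^{\mathbb 1}+1)$ proved for ample budgets in [1, Th. 5].

### B. Unknown Reliabilities

Knowledge of the costs can be dropped, but in a single round the reliabilities cannot be dropped with them.

*Proposition 2:* If reliabilities are also private and must be reported, then for $K\le n/4$ every truthful mechanism has worst-case ratio $O(\sqrt{K/n})$.

*Proof:* Use the PGS of Theorem 1, and let $\pi=\sqrt{K/n}$. The cost of peer $i$ on assignment $i+1$ is now uniform on $[\pi,2\pi]$. Independently, his value $v(\{i\})$ is $v_0$ with probability $\pi$ and $\pi v_0$ otherwise.

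Average over the other peers. Utility does not involve reliability, so truthfulness forces both reliability types to have the same expected utility at each cost. This function is convex in the cost, and minus the probability of diligence is a subgradient. The two types therefore have the same probability of diligence at almost every cost.

At most $K/\pi$ peers $i$ are diligent on $i+1$, and such a peer has expected value at most $2\pi v_0\le\pi$. Hence $\mathbb E\Phi_n\le2K$. An informed instructor can afford $\lfloor\sqrt{Kn}/2\rfloor$ peers of value $v_0$, and the number of such peers is binomial with mean $\sqrt{Kn}$. Thus $\mathbb E\,\mathrm{OPT}=\Omega(\sqrt{Kn})$. □

## VII. Conclusion

This article determines what an instructor can guarantee in OptSC when the peers' costs and valuations of the rewards are private. The answer is $(1-1/e)\mathrm{OPT}-\Theta(l^{3/2})$, and it is attained in polynomial time with the budget always respected. The factor is twice that of [1], which requires the costs as input. Correct cost estimates raise the ratio to $1-\epsilon$, while wrong ones do vanishing harm for large budgets.

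Three limitations remain: 1) Theorem 2 uses private valuations of the rewards, and we do not know whether the exponent $3/2$ is necessary when they are public; 2) truthfulness protects against individual misreports, not coordinated ones; and 3) the results are worst-case guarantees and have not been tested experimentally. Learning reliabilities over several rounds, which Proposition 2 does not exclude, is a natural next step.

## Appendix A: Proof of Theorem 2

The idea is that a team of peers who share some assignments must keep the budget spent on them, even when better uses for it appear.

Let $l\ge1600$, $m=\lfloor l/2\rfloor$, $\kappa=\lfloor\sqrt l/40\rfloor$, $K=1$, and $g=g(l)$. We may assume $g+1\le\kappa m/9$, since otherwise the claim holds. We use $0.248<\alpha v_0<1/4$ and $\mu v_0>1/10$.

*Construction:* There are $\kappa$ teams of $l$ peers. Each team has $m$ *shared* assignments graded by all its members. Each member also grades $m$ *personal* assignments, which no other member of any team grades.

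This graph has maximum degree $l$. To make it $l$-regular, repeatedly add a mirror copy with the two sides exchanged, and join each vertex of degree below $l$ to its image. To exclude self-grading, take two copies of the result and let the peers of each copy be the authors of the assignments of the other. All added pairs have cost and reward 1, so they affect neither utility nor accuracy. All reliabilities are 1.

*Step 1 (Some team receives a substantial budget):* Let all rewards be 1, all shared costs be $1/(\kappa m)$, and all personal costs be 1. Then $\mathrm{OPT}\ge v_0\kappa m$. Also, $f_j(x)\le\kappa mx$ on shared assignments and $f_j(x)=x$ elsewhere.

Let $Y$ be the expected budget spent on a team's shared assignments. The guarantee gives
$$\alpha v_0\kappa m-g\le1+\kappa m\sum_{\text{teams}}Y.$$
The sum is thus at least $0.248-1/9>1/8$. Fix a team with $Y\ge1/(8\kappa)$.

*Step 2 (The team keeps this budget):* Let $L$ be a large integer, $\epsilon=1/L$, and $b=1/(\mu lm)$. Each member of the team independently draws $q$ uniformly from $(0,1]$ and $s$ uniformly from $\{1,\dots,L\}$. His new type has cost 0 and reward 1 on the shared assignments, and cost $\epsilon^sbz(q)$ and reward $\epsilon^s$ on each personal assignment.

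His expected utility is $Y+\epsilon^sW$, where $W\in[0,1]$ is the sum of $\mathbb E(x_j-bz(q))^+$ over his personal assignments. Switch the members to their new types one at a time. Each could still report his old type, so each switch lowers $Y$ by at most $\epsilon$. For every draw, therefore,
$$Y\ge\frac1{8\kappa}-l\epsilon. \tag{8}$$

*Step 3 (The personal assignments alone are almost truthful):* Fix a member and average over the others' draws. Let $Y_s(q')$ and $W_s(q,q')$ be the values of $Y$ and $W$ when he has parameter $q$ and reports $(s,q')$. Truthfulness for the types $(s+1,q')$ and $(s,q)$ gives
$$Y_{s+1}(q')+\epsilon^{s+1}\ge Y_s(q),$$
$$Y_s(q)+\epsilon^sW_s(q,q)\ge Y_{s+1}(q')+\epsilon^sW_{s+1}(q,q').$$
Hence $W_{s+1}(q,q')\le W_s(q,q)+\epsilon$. Using $W_1\le1$ and telescoping,
$$\frac1L\sum_{s=1}^L\Big(\sup_{q'}W_s(q,q')-W_s(q,q)\Big)\le2\epsilon.$$

Let $X_{q'}$ be the checking probability of a uniformly chosen personal assignment when he reports $(s,q')$ with $s$ uniform. Lemma 1(i) applies with $\nu=2\epsilon$ and $\lambda=1-\sqrt\epsilon$. For every member $i$, it gives
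$$\mathbb Ea_i\le1/e+\mathbb EP_i/b+o(1),$$
where $o(1)$ refers to $L\to\infty$ with $l$ fixed.

*Step 4 (Comparison with the optimum):* By (8), $m\sum_i\mathbb EP_i\le1-1/(8\kappa)+o(1)$. The shared assignments of all teams contribute at most $\kappa m$ to the accuracy. Thus
$$\mathbb E\Phi_n\le\kappa m+1+v_0m\sum_i\mathbb Ea_i\le\kappa m+1+\alpha v_0lm-\frac{\mu v_0lm}{8\kappa}+o(1).$$
Lemma 1(ii) with $N=l$ gives $\mathbb E\,\mathrm{OPT}\ge v_0m(l-\sqrt l-1)$. Letting $L\to\infty$, we obtain
$$g\ge\frac{lm}{80\kappa}-\frac{m(\sqrt l+1)}4-\kappa m-1\ge\frac9{40}m\sqrt l-\frac m4-1=\Omega(l^{3/2}).\qquad\square$$

## Appendix B: Proof of Theorem 5

*Testing the Estimates:* Let $R$ be the optimum, for the reported thresholds, when each $x_j$ may be random and the budget need only hold in expectation. The function $f_j$ is linear between consecutive points of $\{0,1\}\cup\{\theta_{ij}\}_i$ and only jumps upward, so lotteries on these points suffice. Thus $R$ is the value of a linear program. A basic optimal solution randomizes on at most one assignment, so $\mathrm{OPT}\le R\le\mathrm{OPT}+1$.

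Let $R_j$ be the same optimum for the assignments outside $N(j)$. Then $R-l^2\le R_j\le R$. Put
$$\rho=\frac{\Phi_n(\mathbf y)}R,\qquad\rho_j=\frac{\sum_{k\notin N(j)}f_k(y_k)}{R_j+l^2}.$$
Since $\rho\le1$ and $R\ge K$, we have $\rho-2\delta^2\le\rho_j\le\rho$. Let $\omega$ and $\omega_j$ be $(\rho-\alpha)/\delta$ and $(\rho_j-\alpha)/\delta$, truncated to $[0,1]$. Then $\omega-2\delta\le\omega_j\le\omega$.

*Mechanism:* Call $j$ *confirmed* if every peer outside $I(j)$ reports exactly his estimated thresholds. A confirmed assignment receives $y_j$. If $\delta>1/6$, the other assignments receive 0. If $\delta\le1/6$, put $\zeta=1-(l+1)/K$, and give each unconfirmed $j$

- the value $y_j$, with probability $\zeta\omega_j$;
- a uniformly random entry of row $j$ of CSC, with probability $\zeta(1-\omega_j-2\delta)^+$;
- the value 0, otherwise.

Couple these variables by Lemma 3. The confirmation status and the weights of $j$ do not depend on the reports of $I(j)$, so Lemma 2 gives truthfulness.

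*Feasibility:* If all reports match the estimates, the output is $\mathbf y$. Both properties then hold, because $1-\epsilon\ge\alpha$.

Otherwise some peer's report differs. He grades every confirmed assignment, so at most $l$ are confirmed. For $\delta>1/6$, the output is coordinatewise at most $\mathbf y$, and Property 2 is trivial. For $\delta\le1/6$, the first two probabilities above are at most $\zeta\omega$ and $\zeta(1-\omega)$. The unconfirmed assignments thus use at most $\zeta K$ in expectation, and the total is always at most $\zeta K+1+l=K$.

*Accuracy:* In this last case, let $B\le\mathrm{OPT}$ be the expected accuracy of CSC. Then
$$\mathbb E\Phi_n\ge\zeta\big[(\omega-2\delta)\Phi_n(\mathbf y)+(1-\omega-2\delta)B\big]-l.$$
Theorem 4 gives $B\ge\alpha R-4l^2$, and the definition of $\omega$ gives
$$\omega\rho+(1-\omega)\alpha\ge\max\{\rho,\alpha\}-\delta/4.$$
Finally, $R\le2\,\mathrm{OPT}$, $1-\zeta\le2\delta^2$, and $l\le l^2\le\delta^2\,\mathrm{OPT}$. Combining these bounds,
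$$\mathbb E\Phi_n\ge\max\{\Phi_n(\mathbf y),\alpha R\}-(4.5\delta+7\delta^2)\,\mathrm{OPT}.$$
Since $\delta\le1/6$ and $R\ge\mathrm{OPT}$, Property 2 follows. □
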